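# A short proof of the error bound for low tubal-rank plus sparse tensor regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy and Michailidis (2022) bound the error of a convex estimator of a regression tensor that is the sum of a low tubal-rank part and a sparse part, under dependent Gaussian predictors. Their theorem cannot be proved exactly as printed. Its low-rank term lacks a factor $d_3$, the number of frontal slices, and we show that no estimator attains the printed rate. We prove the theorem with this factor restored and the sample size requirement made explicit. The class of designs, the other terms of the bound and the confidence level are all retained. The proof needs only one probabilistic estimate, because one application of Gordon's inequality turns the bound on the noise into a bound on the curvature of the loss.

**MSC2020 subject classifications:** Primary 62J05, 62J07; secondary 60G15.

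**Keywords and phrases:** Tensor regression, tubal rank, dependent design, Gaussian comparison.

## 1. Introduction

Regression with tensor predictors usually involves more coefficients than observations, so some low-dimensional structure has to be imposed. One such structure is a low tubal rank ([7, 9]). Roy and Michailidis [14] study the model

$$y=\langle \mathcal L^*+\mathcal S^*,\mathcal X\rangle+\varepsilon,$$

where $\mathcal L^*\in\mathbb R^{d_1\times d_2\times d_3}$ has tubal rank $r$ and $\mathcal S^*$ has $s$ non-zero column fibers. In the notation of Section 2, their main result [14, Theorem 3.4] asserts that the squared error of a regularized least squares estimator is at most

$$c_1\sigma^2c_u^2\frac{r(d_1+d_2)}{n}+c_2\Big[\sigma^2c_u^2\frac{sd_1}{n}+\sigma^2c_u^2\frac{s\log(d_2d_3)}{n}+\frac{\alpha^2s}{d_2}\Big] \tag{1}$$

with probability greater than $1-(d_2d_3)^{-9}$.

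The argument in [14] follows the matrix theory of [1]. It splits the error with the lemmas of [13] and confines it to a cone. It then imports two separate results from [12]: a bound on the noise, and a uniform lower bound for the design. [16] treats low-rank plus sparse matrices with independent samples, allowing sub-Gaussian data and outliers, by means of product process, multiplier process and Chevet inequalities. For low tubal rank without a sparse part, [15] obtains the rate $r\max(d_1,d_2)d_3/n$ through a cone condition and restricted strong convexity. A minimax lower bound of that order, for $d_1=d_2$, appears in [8].

The last two results suggest that (1) is missing a factor $d_3$, and Section 4 confirms that **the printed statement is false**. We prove (1) with $r(d_1+d_2)d_3$ in place of $r(d_1+d_2)$, provided that $n$ exceeds a constant multiple of the effective dimension. The statement in [14] has no sample size condition. Its proof does take $n$ large, however, and Remark 4.1 shows that some such condition is unavoidable.

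The main simplification is Lemma 3.2. After an i.i.d. component is split off the design, the auxiliary problem in Gordon's inequality is controlled by the same event that controls the noise. Curvature therefore needs no estimate of its own, even though the samples are dependent. The proof uses no splitting of the error, cone condition, covering, chaining or peeling. It relies on no result of [1], [12] or [14], only on the classical facts stated in Appendix B.

Several ingredients are borrowed. Gordon's inequality [5] was applied to restricted eigenvalues of designs with independent rows in [11]. Replacing decomposability by a singular value inequality is the idea of [10]. The thresholding in Lemma 3.1 is familiar from Gaussian width calculations ([4]), and [2] also bounds the noise by a penalty together with a Euclidean term. The treatment of the cross term between the two components comes from [1]. We are not aware of an earlier statement of Lemma 3.2.

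Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 examines the differences from the printed theorem, and Section 5 concludes. The proofs are in Appendix A.

**Notation:** Put $D=d_1d_2d_3$ and identify tensors with vectors in $\mathbb R^D$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm. For a matrix, $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_{sp}$ the spectral norm and $\|\cdot\|_{2,\infty}$ the largest column length. A tensor $\mathcal A$ has column fibers $\mathcal A_{:jk}\in\mathbb R^{d_1}$ and frontal slices $\mathcal A_{::k}$. The block-circulant matrix $Circ(\mathcal A)$ has first block column $\mathcal A_{::1},\dots,\mathcal A_{::d_3}$. The Fourier slices of $\mathcal A$ are

$$\tilde A_k=d_3^{-1/2}\sum_{l=1}^{d_3}\omega^{(k-1)(l-1)}\mathcal A_{::l},\qquad \omega=\exp(-2\pi i/d_3),$$

and its tubal rank is $\max_k\operatorname{rank}\tilde A_k$.

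## 2. The regression model and its estimation

Let $X$ be the $n\times D$ matrix whose rows are the vectorized predictors. We observe $X$ and

$$y=X(\mathcal L^*+\mathcal S^*)+\sigma g,$$

where $\sigma>0$ and $g\sim N(0,I_n)$ is independent of $X$. The $nD$ entries of $X$ are jointly $N(0,\Sigma)$, with

$$c_l^2I\preceq\Sigma\preceq c_u^2I,\qquad 0<c_l\le c_u.$$

In particular, the rows may be dependent. The tensor $\mathcal L^*$ has tubal rank at most $r$, where $r\ge1$. The tensor $\mathcal S^*$ has at most $s$ non-zero column fibers, where $s\ge0$.

### 2.1. Estimation of the two components

Fix $\alpha>0$ and put $\tau=\alpha/\sqrt{d_2}$. Let $(\hat{\mathcal L},\hat{\mathcal S})$ be any minimizer of

$$\frac1{2n}\|y-X(\mathcal L+\mathcal S)\|^2+\frac{\lambda_L}{d_3}\|Circ(\mathcal L)\|_*+\lambda_S\sum_{j,k}\|\mathcal S_{:jk}\| \tag{2}$$

subject to $\|Circ(\mathcal L)\|_{2,\infty}\le\tau$. This constraint is not displayed in [14, (4)]. It belongs to the estimator analyzed there, as in [1], since the proof of [14, Lemma 3.3] applies it to $\hat{\mathcal L}$.

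We write the regularization parameters as

$$\lambda_L=4\kappa a\sqrt{d_3},\qquad \lambda_S=4\kappa b,\qquad \kappa=\frac{\sigma c_u}{\sqrt n},$$

and require throughout that

$$a\ge a_0:=2(\sqrt{d_1}+\sqrt{d_2}),\qquad b\ge b_0:=\sqrt{d_1}+\sqrt{2\log(d_2d_3)}.$$

## 3. Theoretical results

The quantity to be bounded is

$$e^2=\|\hat{\mathcal L}-\mathcal L^*\|^2+\|\hat{\mathcal S}-\mathcal S^*\|^2.$$

**Additional notation:** Let $\xi(\mathcal A)$ be the non-increasing vector of singular values of $Circ(\mathcal A)/\sqrt{d_3}$. Let $\eta(\mathcal A)=(\|\mathcal A_{:jk}\|)_{j,k}$ be the vector of fiber lengths. Define

$$m=rd_3a^2+sb^2,\qquad C(\mathcal U,\mathcal V)=a\|\xi(\mathcal U)\|_1+b\|\eta(\mathcal V)\|_1,$$

$$N(\mathcal U,\mathcal V)=C(\mathcal U,\mathcal V)+3\sqrt m\,\big(\|\mathcal U\|^2+\|\mathcal V\|^2\big)^{1/2}.$$

The penalty in (2) equals $4\kappa C(\mathcal L,\mathcal S)$, and $N$ is a norm on pairs of tensors.

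The argument has three steps. Lemma 3.1 controls the noise, Lemma 3.2 deduces curvature from it, and Lemma 3.3 bounds the error deterministically.

**Lemma 3.1.** *Let $\mathsf E$ be the event that $\frac12\sqrt n\le\|g\|\le2\sqrt n$ and*

$$|g^TX(\mathcal U+\mathcal V)|\le c_u\|g\|\,N(\mathcal U,\mathcal V)\quad\text{for all }\mathcal U,\mathcal V. \tag{3}$$

*Then $\mathbb P(\mathsf E^c)\le\exp(-m)+2\exp(-n/4)$.*

**Lemma 3.2.** *Let $\mathsf F$ be the event that*

$$\|X(\mathcal U+\mathcal V)\|\ge\tfrac12c_l\sqrt n\,\|\mathcal U+\mathcal V\|-c_uN(\mathcal U,\mathcal V)\quad\text{for all }\mathcal U,\mathcal V. \tag{4}$$

*Then $\mathbb P(\mathsf F^c)\le2\,\mathbb P(\mathsf E^c)$.*

The deterministic step uses two assumptions.

**Assumption 1.** $n\ge1600\,(c_u/c_l)^2m$.

**Assumption 2.** $\|Circ(\mathcal L^*)\|_{2,\infty}\le\tau$.

- Assumption 1 allows the last term of (4) to be absorbed.
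- Assumption 2 is the spikiness condition of [14]. It makes the true pair feasible.

**Lemma 3.3.** *Under Assumptions 1 and 2, on the event $\mathsf E\cap\mathsf F$,*

$$e\le\sqrt m\,\Big(\frac{640\,\kappa}{c_l^2}+\frac{56\,\tau}{b}\Big). \tag{5}$$

It remains to choose the regularization parameters. We take

$$a=a_0,\qquad b=b_0+\min\Big\{\frac{c_l^2\tau}{\kappa},\ a_0\sqrt{\frac{rd_3}{s}}\Big\}, \tag{6}$$

where the second entry of the minimum is $+\infty$ if $s=0$.

**Theorem 3.4.** *There are absolute constants $c_0$ and $c$ with the following property. Put*

$$M=r(d_1+d_2)d_3+sd_1+s\log(d_2d_3).$$

*Suppose that Assumption 2 holds and $n\ge c_0(c_u/c_l)^2M$. Then, with the choice (6),*

$$e^2\le c\,\frac{\sigma^2c_u^2}{c_l^4}\Big[\frac{r(d_1+d_2)d_3}{n}+\frac{sd_1}{n}+\frac{s\log(d_2d_3)}{n}\Big]+c\,\frac{\alpha^2s}{d_2} \tag{7}$$

*with probability greater than $1-(d_1d_2d_3)^{-9}$.*

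The first term reflects the degrees of freedom of $d_3$ Fourier slices of rank $r$. The other three terms are those of (1). In [14] the curvature is absorbed into $c_1$ and $c_2$, whereas here it appears as $c_l^{-4}$. For bounded $d_3$, the bounds (7) and (1) coincide.

The same proof covers elementwise sparsity and gives the corrected form of [14, Corollary 3.4.1].

**Corollary 3.4.1.** *Let $D\ge2$ and let $\mathcal S^*$ have at most $s$ non-zero entries. Penalize $\mathcal S$ in (2) by its entrywise $\ell_1$ norm. In the constraint and in Assumption 2, replace $\|\cdot\|_{2,\infty}$ by the largest absolute entry. Put*

$$\tau=\alpha/\sqrt D,\qquad b_0=1+\sqrt{2\log D},\qquad M=r(d_1+d_2)d_3+s\log D.$$

*Under the hypotheses of Theorem 3.4, so modified, with probability greater than $1-D^{-9}$,*

$$e^2\le c\,\frac{\sigma^2c_u^2}{c_l^4}\,\frac Mn+c\,\frac{\alpha^2s}{D}.$$

## 4. Evaluation of the printed statement

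We first show that the factor $d_3$ cannot be removed. The following lower bound has the same order as the one in [8], but it respects Assumption 2.

**Proposition 4.1.** *Let $\Sigma=I$, $r\le\min(d_1,d_2)$, $K=rd_2d_3$ and $n\ge\sigma^2K/(4\alpha^2)$. Fix any $\mathcal S^*$. For every estimator $\hat{\mathcal L}$ there is an $\mathcal L^*$ of tubal rank between $1$ and $r$, satisfying Assumption 2, such that*

$$\mathbb P\Big(\|\hat{\mathcal L}-\mathcal L^*\|^2\ge\frac{\sigma^2K}{32n}\Big)\ge\frac18.$$

Take $d_1=d_2=d_3=d$, $r=s=1$, $\sigma=\alpha=1$ and $n=\lceil d^{5/2}\rceil$, so that $M\ll n\ll D$. The bound (1) is then $O(1/d)$, with failure probability below $d^{-18}$. Proposition 4.1 gives a squared error of at least $1/(64\sqrt d)$ with probability at least $1/8$. Hence (1) fails for large $d$, whatever the constants and the estimator.

The factor is lost in [14, Lemma 3.2]. The norm dual to $d_3^{-1}\|Circ(\cdot)\|_*$ is $\|Circ(\cdot)\|_{sp}$, whereas that lemma uses $d_3^{-1}\|Circ(\cdot)\|_{sp}$.

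**Remark 4.1.** Some condition on $n$ is necessary. Let $s=0$ and $n<K$. Draw $\mathcal L^*$ uniformly from the ball of radius $\tau$ in the $K$-dimensional space of tensors supported on the first $r$ horizontal slices. Given $X$, choose a unit vector $v$ in that space with $Xv=0$. Reversing the sign of $\langle\mathcal L^*,v\rangle$ changes neither the prior nor the data. So, with probability at least $1/4$, any estimator errs by at least the median of $|\langle\mathcal L^*,v\rangle|$. This median is positive and does not depend on $\sigma$, while the bounds (1) and (7) tend to zero with $\sigma$.

**Remark 4.2.** The printed theorem also names two intermediate conditions, [14, Assumptions 1 and 3]. Here (4) and (3) take their places. The first of them, restricted strong convexity with zero tolerance, can fail surely when $n<D$. Let $\mathcal T$ have a single non-zero entry, equal to $1$, and take $\mathcal L^*=\tau\mathcal T$ and $\mathcal S^*=\mathcal T$. At the pair $(\mathcal T,-\mathcal T)$, the cone inequality [14, (7)] has left side zero and right side positive. It therefore also holds at $(\mathcal T+v,-\mathcal T)$ for small non-zero $v\in\ker X$. At that pair, [14, (8)] would require $0\ge\gamma\|v\|^2$ with $\gamma>0$.

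**Remark 4.3.** Dropping the second entry of the minimum in (6) gives $\lambda_S=4\kappa b_0+4c_l^2\tau$. This is the form used in [14], and it needs no knowledge of $r$ or $s$. For this choice, $m\le8M+2sc_l^4\tau^2/\kappa^2$ and $\tau/b\le\kappa/c_l^2$. If $s\tau^2\le\sigma^2/(6400c_l^2)$, then Assumption 1 still holds, and (5) again gives (7).

This simpler choice does not work for all $\sigma$. Take $\Sigma=I$, $r=s=1$, $n\ll D$, $\mathcal L^*=0$ and $\mathcal S^*=\frac\tau2\sqrt{D/n}\,\mathcal T$. Let $P$ project onto the row space of $X$. Since $\mathbb E\|P\mathcal S^*\|^2=\tau^2/4$, the pair $(P\mathcal S^*,0)$ is feasible with probability at least $3/4$. Its objective value tends to zero with $\sigma$, while $\lambda_S\ge4\tau$. On that event $\hat{\mathcal S}\to0$, so $\liminf_{\sigma\to0}e^2\ge\tau^2D/(4n)\gg s\tau^2$. This is the reason for the minimum in (6).

## 5. Discussion

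The tensor structure enters the proof only through the vectors $\xi$ and $\eta$, in terms of which both penalties are $\ell_1$ norms. Lemma 3.2 uses nothing about $N$ except that it is a norm. It can therefore supply curvature for other regularized estimators under dependent Gaussian designs, once the noise has been bounded. The method relies on Gaussianity and does not cover the sub-Gaussian setting of [16]. The constants have not been optimized.

## Appendix A: Proofs

We use the following three properties, valid for $\zeta=\xi$ and for $\zeta=\eta$:

$$\|\zeta(\mathcal A)\|=\|\mathcal A\|,\qquad |\langle\mathcal A,\mathcal B\rangle|\le\langle\zeta(\mathcal A),\zeta(\mathcal B)\rangle,\qquad \|\zeta(\mathcal A+\mathcal B)\|_1\ge\|\zeta(\mathcal A)-\zeta(\mathcal B)\|_1. \tag{8}$$

For $\eta$ they follow from the Cauchy–Schwarz and triangle inequalities on each fiber. For $\xi$ they follow from Facts B.1 and B.2. Expanding $\|\zeta(\mathcal A)-\zeta(\mathcal B)\|^2$ and using the first two shows that $\zeta$ is 1-Lipschitz.

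### Proof of Lemma 3.1

Condition on $g$. The tensor $\mathcal Z=X^Tg/(c_u\|g\|)$ is centered Gaussian with covariance $\preceq I$. Taking positive parts entrywise, define $H\ge0$ by

$$H^2=\|(\xi(\mathcal Z)-a)_+\|^2+\|(\eta(\mathcal Z)-b)_+\|^2.$$

By (8) and Cauchy–Schwarz,

$$|\langle\mathcal Z,\mathcal U+\mathcal V\rangle|\le\langle\xi(\mathcal Z),\xi(\mathcal U)\rangle+\langle\eta(\mathcal Z),\eta(\mathcal V)\rangle\le C(\mathcal U,\mathcal V)+H\big(\|\mathcal U\|^2+\|\mathcal V\|^2\big)^{1/2}.$$

So (3) holds whenever $H\le3\sqrt m$.

Each $\|\tilde Z_k\|_{sp}$ is a 1-Lipschitz function of $\mathcal Z$. Its mean is at most $a_0$, by Fact B.3(b) applied to the real and imaginary parts of $\tilde Z_k$, which are linear contractions of $\mathcal Z$. Each $\|\mathcal Z_{:jk}\|$ is 1-Lipschitz with mean at most $\sqrt{d_1}$. Fact B.3(a) therefore gives

$$\mathbb E(\|\tilde Z_k\|_{sp}-a)_+^2\le2,\qquad \mathbb E(\|\mathcal Z_{:jk}\|-b)_+^2\le\frac2{d_2d_3}.$$

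The vector $\xi(\mathcal Z)$ consists of at most $d_1$ singular values from each of the $d_3$ Fourier slices. Hence

$$\mathbb EH^2\le2d_1d_3+2\le d_3a_0^2\le m.$$

Since $H$ is $\sqrt2$-Lipschitz in $\mathcal Z$, Fact B.3(a) yields $\mathbb P(H>3\sqrt m)\le\exp(-m)$. Fact B.3(c) handles the condition on $\|g\|$. □

### Proof of Lemma 3.2

Define a norm on $\mathbb R^D$ by $\nu(w)=c_u\min\{N(\mathcal U,\mathcal V):\mathcal U+\mathcal V=w\}$, and put $t=\frac12c_l\sqrt n$. With $w$ and $u$ ranging over the unit spheres of $\mathbb R^D$ and $\mathbb R^n$,

$$\mathsf F^c=\Big\{\min_w\max_u\,[u^TXw+\nu(w)]<t\Big\}.$$

Since $\Sigma\succeq c_l^2I$, we may realize $X$ as $c_lG+W$, where $G$ has i.i.d. $N(0,1)$ entries and $W$ is centered Gaussian with covariance $\Sigma-c_l^2I$. Let $h\sim N(0,I_D)$, and take $G,W,g,h$ independent.

Apply Fact B.4 conditionally on $W$, with $\psi(w,u)=(u^TWw+\nu(w))/c_l$. Then bound the maximum over $u$ from below by its value at $\bar g=g/\|g\|$. This gives

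$$\begin{aligned}\mathbb P(\mathsf F^c)&\le2\,\mathbb P\Big(\min_w\max_u\,[c_lg^Tu+c_lh^Tw+u^TWw+\nu(w)]<t\Big)\\&\le2\,\mathbb P\Big(c_l\|g\|+\min_w\,[\langle c_lh+W^T\bar g,w\rangle+\nu(w)]<t\Big).\end{aligned}$$

Given $(g,W)$, both $h$ and $G^T\bar g$ have law $N(0,I_D)$. We may therefore replace $h$ by $G^T\bar g$ in the last probability, which turns $c_lh+W^T\bar g$ into $X^T\bar g$. On $\mathsf E$ we have $c_l\|g\|\ge t$ and $\langle X^T\bar g,w\rangle+\nu(w)\ge0$ for every $w$. The last probability is thus at most $\mathbb P(\mathsf E^c)$. □

### Proof of Lemma 3.3

Put $\mathcal U=\hat{\mathcal L}-\mathcal L^*$, $\mathcal V=\hat{\mathcal S}-\mathcal S^*$, $\Delta=\mathcal U+\mathcal V$ and $N=N(\mathcal U,\mathcal V)$.

If a vector $x$ is supported on a set $J$, then for every $z$,

$$\|x-z\|_1\ge\|x\|_1+\|z\|_1-2\|z_J\|_1\ge\|x\|_1+\|z\|_1-2\sqrt{|J|}\,\|z\|.$$

The vectors $\xi(\mathcal L^*)$ and $\eta(\mathcal S^*)$ have at most $rd_3$ and $s$ non-zero entries, respectively. By (8) and Cauchy–Schwarz,

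$$C(\hat{\mathcal L},\hat{\mathcal S})-C(\mathcal L^*,\mathcal S^*)\ge C(\mathcal U,\mathcal V)-2\big(a\sqrt{rd_3}\,\|\mathcal U\|+b\sqrt s\,\|\mathcal V\|\big)\ge N-5\sqrt m\,e.$$

Compare the objective (2) at the minimizer and at the feasible pair $(\mathcal L^*,\mathcal S^*)$. On $\mathsf E$,

$$\frac{\|X\Delta\|^2}{2n}+4\kappa(N-5\sqrt m\,e)\le\frac\sigma n\,g^TX\Delta\le2\kappa N.$$

Thus $\|X\Delta\|^2/(2n)+2\kappa N\le20\kappa\sqrt m\,e$, and so

$$\|X\Delta\|^2\le40n\kappa\sqrt m\,e,\qquad N\le10\sqrt m\,e,\qquad b\|\eta(\mathcal V)\|_1\le7\sqrt m\,e.$$

By (4) and Assumption 1,

$$\|\Delta\|^2\le\frac{8}{c_l^2n}\big(\|X\Delta\|^2+c_u^2N^2\big)\le\frac{320\kappa\sqrt m}{c_l^2}\,e+\frac{e^2}2.$$

Every column fiber of a tensor is part of a column of its block-circulant matrix. Since $\hat{\mathcal L}$ and $\mathcal L^*$ are both feasible, all entries of $\eta(\mathcal U)$ are at most $2\tau$. Hence

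$$e^2=\|\Delta\|^2-2\langle\mathcal U,\mathcal V\rangle\le\|\Delta\|^2+4\tau\|\eta(\mathcal V)\|_1\le\frac{e^2}2+\sqrt m\,\Big(\frac{320\kappa}{c_l^2}+\frac{28\tau}b\Big)e,$$

which gives (5). □

### Proof of Theorem 3.4

With the choice (6), $m\le3rd_3a_0^2+2sb_0^2\le24M$. So Assumption 1 holds if $c_0=38400$.

If the first entry attains the minimum in (6), then $\tau/b\le\kappa/c_l^2$. Otherwise $rd_3a^2\le sb^2$, and so $\sqrt m/b\le\sqrt{2s}$. In both cases Lemma 3.3 gives, on $\mathsf E\cap\mathsf F$,

$$e\le\frac{696\,\kappa\sqrt{24M}}{c_l^2}+56\,\tau\sqrt{2s}.$$

Squaring yields (7).

By Lemmas 3.1 and 3.2 and $n\ge4m$, the failure probability is at most $3\,\mathbb P(\mathsf E^c)\le9\exp(-m)$. Finally, $4x\ge9\log x$ for all $x>0$, so

$$m\ge d_3a_0^2\ge4d_1d_3+4d_2d_3+8\ge9\log D+8.$$

Therefore $9\exp(-m)<D^{-9}$. □

### Proof of Corollary 3.4.1

Let $\eta(\mathcal A)$ be the vector of absolute values of the entries of $\mathcal A$. Then (8) still holds. In Lemma 3.1, each of the $D$ entries of $\eta(\mathcal Z)$ has mean at most $1$ and contributes at most $2/D$ to $\mathbb EH^2$. In Lemma 3.3, the new constraint again bounds the entries of $\eta(\mathcal U)$ by $2\tau$. Since $D\ge2$, we still have $m\le24M$. Nothing else changes. □

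### Proof of Proposition 4.1

We use Assouad's method ([18, Chapter 2]). Put $\delta=\sigma/(2\sqrt n)$. Let the $K$ entries in the first $r$ horizontal slices of $\mathcal L^*$ be independent and uniform on $\{-\delta,\delta\}$, and let all other entries be zero. Each Fourier slice has at most $r$ non-zero rows, so the tubal rank lies between $1$ and $r$. Each column of $Circ(\mathcal L^*)$ has length $\delta\sqrt{rd_3}\le\tau$.

If two sign patterns differ in one place, the corresponding laws of $(X,y)$ have Kullback–Leibler divergence $n(2\delta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence each of the $K$ entries of $\hat{\mathcal L}$ has the wrong sign with probability at least $1/4$, where zero counts as positive.

The number $T$ of wrong signs satisfies $T\le K$ and $\mathbb ET\ge K/4$. Thus $\mathbb P(T\ge K/8)\ge1/8$, and this also holds for at least one fixed sign pattern. The claim follows from $\|\hat{\mathcal L}-\mathcal L^*\|^2\ge\delta^2T$. □

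## Appendix B: Background facts

**Fact B.1** ([7]). The map $\mathcal A\mapsto Circ(\mathcal A)/\sqrt{d_3}$ is a linear isometry. The matrix $Circ(\mathcal A)/\sqrt{d_3}$ is unitarily equivalent to the block-diagonal matrix with blocks $\tilde A_1,\dots,\tilde A_{d_3}$.

**Fact B.2** (von Neumann and Mirsky; [6, Section 7.4]). Let $A$ and $B$ be matrices of the same size, with non-increasing singular values $\sigma_i(A)$ and $\sigma_i(B)$. Then

$$|\langle A,B\rangle|\le\sum_i\sigma_i(A)\sigma_i(B),\qquad \sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A\pm B\|_*.$$

**Fact B.3.** Let $Z$ be a centered Gaussian vector with covariance $\preceq I$, and let $t\ge0$.

(a) If $f$ is $\ell$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+t)\le\exp(-t^2/(2\ell^2))$. This is [3, Theorem 5.6], since $Z$ is a linear contraction of a standard Gaussian vector. For $\ell=1$, integration gives

$$\mathbb E\big(f(Z)-\mathbb Ef(Z)-t\big)_+^2\le\int_0^\infty2x\exp\big(-(t+x)^2/2\big)\,dx\le2\exp(-t^2/2).$$

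(b) If $Z$ is a real $p\times q$ matrix, then $\mathbb E\|Z\|_{sp}\le\sqrt p+\sqrt q$. For covariance $I$ this is [19, Theorem 7.3.1]. In general, add an independent centered Gaussian matrix that completes the covariance to $I$, and apply Jensen's inequality.

(c) If $g\sim N(0,I_n)$, then each of the events $\|g\|<\frac12\sqrt n$ and $\|g\|>2\sqrt n$ has probability at most $\exp(-n/4)$. This follows from the Chernoff bound $(x\exp(1-x))^{n/2}$ for the tails of $\|g\|^2/n$, at $x=1/4$ and $x=4$.

**Fact B.4** (Gordon [5], in the form of [17, Theorem II.1(i)]). Let $G\in\mathbb R^{n\times D}$, $g\in\mathbb R^n$ and $h\in\mathbb R^D$ have independent $N(0,1)$ entries. Let $w$ and $u$ range over the unit spheres of $\mathbb R^D$ and $\mathbb R^n$, and let $\psi(w,u)$ be continuous. Then, for every real $t$,

$$\mathbb P\Big(\min_w\max_u\,[u^TGw+\psi(w,u)]<t\Big)\le2\,\mathbb P\Big(\min_w\max_u\,[g^Tu+h^Tw+\psi(w,u)]<t\Big).$$

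No convexity is required. In [17] the event on the right has "$\le t$". The form above follows by applying that version at levels increasing to $t$.

## References

[1] Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *The Annals of Statistics* **40** 1171–1197.

[2] Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *The Annals of Statistics* **46** 3603–3642.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[4] Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics* **12** 805–849.

[5] Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis. Lecture Notes in Mathematics* **1317** 84–106. Springer.

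[6] Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

[7] Kilmer, M. E. and Martin, C. D. (2011). Factorization strategies for third-order tensors. *Linear Algebra and its Applications* **435** 641–658.

[8] Liu, Z., Geng, H., Wang, X., Tang, Y., Han, Z. and Wang, Y. (2026). The power of small initialization in noisy low-tubal-rank tensor recovery. arXiv:2603.02729.

[9] Lu, C., Feng, J., Lin, Z. and Yan, S. (2018). Exact low tubal rank tensor recovery from Gaussian measurements. arXiv:1806.02511.

[10] Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011). A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178.

[11] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

[12] Raskutti, G., Yuan, M. and Chen, H. (2019). Convex regularization for high-dimensional multiresponse tensor regression. *The Annals of Statistics* **47** 1554–1584.

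[13] Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* **52** 471–501.

[14] Roy, S. and Michailidis, G. (2022). Regularized high dimension low tubal-rank tensor regression. *Electronic Journal of Statistics* **16** 2683–2723.

[15] Song, Z., Liu, J., Lian, H. and Zhao, W. (2026). Robust tensor regression with nonconvexity: Algorithmic and statistical theory. arXiv:2605.07448.

[16] Thompson, P. (2023). Outlier-robust additive matrix decomposition. arXiv:2310.19136.

[17] Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[19] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
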